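# Enough Spotlights: A Sharp Criterion for Detecting Bicliques in Low-Degree Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many counters does it take to notice that an $n\times n$ biclique has appeared in a streaming graph on $N+N$ nodes? The analysis of the SpotLight sketch (KDD 2018) asks for more than $1/\delta$ dimensions at false positive rate $\delta$. It compares a noise-free biclique with Erdős–Rényi edges, and it concerns only an expected distance. We analyze the sketch that is actually computed, sampling sources only.

**(a)** In the original setting, one dimension has no false negatives and false positive rate at most $2e^{-\min(n,N/n)/80}$.

**(b)** Let the biclique be hidden in any background change whose squared degrees sum to at most $V$. Put $\lambda=n^3/V$ and $L=\ln(e+1/\lambda)$. If the background degrees are at most $n\min\{1/\lambda,1/(1000L)\}$, then $O(1+\frac L\lambda\ln\frac1\delta)$ dimensions bound both error rates by $\delta$.

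**(c)** For real signed changes, unbounded $N$ and $e^{-n/L}\le\delta\le1/16$, no linear sketch improves on (b) by more than a constant factor. If $\lambda,\delta\to0$, and both $\ln\frac1\delta$ and the background degrees are $o(n/L)$, the optimal dimension is $(2+o(1))\frac1\lambda\ln\frac1\lambda\ln\frac1\delta$. SpotLight attains it, including the constant.

**KEYWORDS:** Anomaly detection; graph sketching; lower bounds

## 1 INTRODUCTION

Scans, floods and coordinated fraud concentrate many new edges on a few nodes. To catch such events, Eswaran, Faloutsos, Guha and Mishra [9] proposed SpotLight. It records the total weight of $K$ random query subgraphs, each containing a source with probability $p$ and a destination with probability $q$.

Their main theorem [9, Thm. 5.3] compares two ways of adding unit edges to a graph $\mathcal G$. In $\mathcal G_{BC}$ the edges form an $n\times n$ biclique. In $\mathcal G_{ER}$ each of the $N^2$ pairs receives an edge independently with probability $n^2/N^2$. Let $\bar d$ be the squared distance between sketches, averaged over the queries. For $1\ll n^2\ll N^2$ and $p=q<1/2$, the theorem states that

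$$\Pr\big[\bar d(\mathcal G,\mathcal G_{BC})-\bar d(\mathcal G,\mathcal G_{ER})\ge\epsilon\big]\ge1-\delta\quad\text{if}\quad K>\frac{(1+p^2n^2)^2}{4p^2n^2\delta}+\frac{\epsilon}{p^3n^3}.\tag{1}$$

Three things are left open. First, (1) requires $K>1/\delta$ for every $p$. Second, a detector never observes $\bar d$. Indeed $\bar d$ is proportional to $K$, so for $\epsilon=0$ the event in (1) does not depend on $K$ at all. Third, the biclique must be the entire change, although ordinary traffic continues during an attack. We therefore study the following question.

**Problem 1.** ***Given*** *an arbitrary low-degree change to a graph, possibly accompanied by the arrival or removal of a biclique,* ***find*** *the smallest sketch dimension that* ***decides*** *which case holds with error probability at most $\delta$.*

We contribute the following. **(a) Detector (Sec. 4):** a counting rule for SpotLight sketches with $q=1$. **(b) Criterion (Sec. 5.1.1–5.1.2):** one dimension gives exponentially small error in the setting of (1) (Thm. 5.1), and a general criterion covers worst-case low-degree backgrounds (Thm. 5.2). **(c) Optimality (Sec. 5.1.3):** in the ranges given in the abstract, this criterion is optimal among all linear sketches, with the exact leading constant for weak signals (Thm. 5.4). For unweighted graphs we prove a bit lower bound that matches up to logarithmic factors (Thm. 5.5).

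## 2 RELATED WORK

**Anomaly detection in graph streams.** Among the successors of [9], MIDAS [5] bounds the false positive probability of an edge-level score. The higher-order sketches of [6] have guarantees on their count and density estimates. Neither determines the dimension needed to detect a biclique. Table 1 compares our guarantees with those of [9].

| Property | [9] | This paper |
|---|---|---|
| Quantity analyzed | expected distance | computed sketch |
| Normal changes | Erdős–Rényi | also any low-degree change |
| Background during the anomaly | none | allowed |
| Dimension in the setting of (1), $\epsilon=0$ | $>1/\delta$ | $1$, if $\delta\ge2e^{-\min(n,N/n)/80}$ |
| Lower bound | none | all linear sketches (Thm. 5.4) |

*Table 1: Comparison with the original criterion.*

**Sketches for heavy coordinates.** Subsampling [14] followed by CountSketch [7] is the standard way to find one of many large coordinates in noise. Our weak-signal upper bound uses this subsampling principle, and its polynomial dependence on $\lambda$ is the familiar one. The new points are the exact constant and, for strong signals, an error exponent per dimension that grows linearly in $\lambda$. The latter takes $K$ below the $\ln(1/\delta)$ cost of repeating a constant-error test.

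**Lower bounds for linear sketches.** The closest techniques come from frequency moments. Andoni, Nguyễn, Polyanskiy and Wu [2] hide one spike in Gaussian noise and discard the long columns of the sketch matrix. Ganguly and Woodruff [10] hide $\Theta(\log\frac1\delta)$ spikes and condition on all of them missing the long columns. For that number of spikes, their bound has the same product form as ours, up to a constant. We borrow the Gaussian background and the conditioning from these papers. We replace their $\chi^2$ calculations by Lem. B.1, which allows any number of spikes and gives the sharp constant. The threshold $\sqrt{2\ln(1/\lambda)}$ behind that constant is familiar from sparse mixture detection [8], where the coordinates are fixed in advance. Here the sketch chooses them.

**Memory bounds for planted subgraphs.** Rashtchian et al. [16] and Garg et al. [11] prove query and streaming lower bounds for planted cliques and bicliques. For example, [11] shows that $\tilde\Omega(N^2/n^3)$ bits are needed in dense semi-random graphs, for a constant number of passes. These bounds concern constant error and suppress logarithms, but the streaming bounds apply to a wider class of algorithms than ours do. Our Thm. 5.5 adapts the needle problem [1, 15], the splitting of a dense subgraph among players [3], and the information method of [4].

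## 3 PRELIMINARIES

**Streaming model.** A *change* $A\in\mathbb R^{N\times N}$ is the difference between the adjacency matrices of two snapshots. Its row sums are $r_s(A)$ and its total weight is $w(A)$. As in [9], hash functions are ideal, and changes do not depend on them. Since the SpotLight sketch $\mathbf v$ is linear, the difference $y$ of the two sketches depends only on $A$.

**Problem description.** We replace the random control group by a deterministic class.

**Definition 1 (Dispersed change).** *A change is $(V,D)$-dispersed if each of three lists, namely its row sums, its column sums and its entries, has sum of squares at most $V$ and all absolute values at most $D$.*

Our upper bounds use only the condition on row sums. The other two conditions make the lower bounds stronger.

**Definition 2 (Anomalous change).** *Let $a\ge1$ be an integer and $b>0$. An $(a,b)$-block is a nonnegative matrix $H$ with at least $a$ nonzero rows, each of sum at least $b$, and with $w(H)\le4ab$. A change is anomalous if it equals $B+H$ or $B-H$ for a dispersed $B$ and a block $H$.*

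Every biclique with both sides in $[n,2n]$ is an $(n,n)$-block. An $n\times n$ near-biclique in which every source keeps at least half its edges is an $(n,n/2)$-block. An out-star with $b$ edges is a $(1,b)$-block. The detector knows $a,b,V,D$, but not the location of the block. Throughout,

$$\lambda=\frac{ab^2}{V},\qquad L=\ln\Big(e+\frac1\lambda\Big),\qquad \ell=\ln\frac1\delta .$$

## 4 PROPOSED METHOD

### 4.1 One-sided sketching

We use the sketch of [9] with $q=1$. Thus $y_k=\sum_s\xi_{ks}r_s(A)$, where the $\xi_{ks}$ are independent Bernoulli($p$) variables. The *residual* of dimension $k$ is the linear measurement

$$z_k(A)=y_k-p\,w(A)=\sum_s(\xi_{ks}-p)\,r_s(A).$$

### 4.2 Detection by counting

Call dimension $k$ *lit* if $|z_k|\ge\tau$. Let $\operatorname{score}(A)$ be the number of lit dimensions.

**Algorithm 1** Counting lit dimensions

```
Parameters: K, p, thresholds τ and T
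1: z ← 0
2: for each update (s, d, weight) of the change do
3:     for k = 1..K do  z_k ← z_k + (ξ_ks − p)·weight
4: raise an alarm if #{k : |z_k| ≥ τ} > T
```

For *strong* signals ($\lambda>400$), we set $p=1/(8a)$ and $\tau=b/16$. A query then expects a fraction of one block row but receives a whole number of them. The block therefore moves the residual both when it is hit and when it is missed.

For *weak* signals ($\lambda\le400$), we set $p=\lambda/(1000aL)$ and $\tau=b/4$. The queries are then so narrow that the background lights them less often than the block does. The threshold $T$ is given by Lem. A.1 in both cases.

## 5 THEORETICAL ANALYSIS

We state the guarantees first and the costs afterwards. The proofs are in the appendix.

### 5.1 Guarantees for the computed sketch

#### 5.1.1 The Erdős–Rényi control group

In the setting of (1), even the residual is unnecessary.

**Theorem 5.1 (One dimension suffices).** *Let $4\le n\le N/2$ and $\delta_0=2\exp(-\min\{n,N/n\}/80)$. With $p=1/(2n)$ and $q=1$:*

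1. *The test $|y_1-n/2|\ge n/4$ always flags $\mathcal G_{BC}$. It flags $\mathcal G_{ER}$ with probability at most $\delta_0$.*
2. *If $K\ge32\epsilon/n^2$, then $\|\mathbf v(\mathcal G_{BC})-\mathbf v(\mathcal G_{ER})\|_2^2\ge\epsilon$ with probability at least $1-2\delta_0$.*
3. *If $K\ge8\epsilon/n^2$, then the event in (1) has probability at least $1-\delta_0$.*

*In contrast, with the choice $p=q=1/n$ recommended in [9], every test that reads only $y$ errs with probability at least $4^{-K}/2$ on one of the two inputs.*

So for $N\ge n^2$, one asymmetric dimension achieves an error rate for which the recommended sketch needs $\Omega(n)$ dimensions, and for which (1) asks for $e^{\Omega(n)}$.

#### 5.1.2 Criterion for anomaly detection

We now allow a worst-case background, which may be much larger than the block.

**Theorem 5.2 (Detection criterion).** *There is an absolute constant $C$ such that the following holds for all $N$, all $\delta\in(0,1)$ and all $\epsilon\ge0$. Suppose that*

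$$D\le b\cdot\min\Big\{\frac1\lambda,\frac1{1000L}\Big\}\tag{2}$$

*and*

$$K\ge C\,\frac L\lambda\Big(\ln\frac1\delta+(1+\lambda)\epsilon\Big).\tag{3}$$

*Then each dispersed change has score below $T-\epsilon$ with probability at least $1-\delta$, and each anomalous change has score above $T+\epsilon$ with probability at least $1-\delta$. If $\lambda\le400$, the second guarantee holds for every change having $a$ row sums of absolute value at least $b/2$.*

By the last sentence, an attacker cannot evade the weak-signal detector by adding camouflage edges to a new block.

Consider a background of at most $m$ unit insertions and deletions, with at most $D\ge1$ of them at any node. It is $(mD,D)$-dispersed, and for $a=b=n$ the condition $D\le b/\lambda$ reads $m\ge n^2$. Substituting gives the following.

**Corollary 5.3 (Unweighted backgrounds).** *For such backgrounds, with $m\ge n^2$ and $D\le n/(1000L)$, an $n\times n$ biclique is detected with both error rates at most $\delta$ using*

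$$K=O\Big(1+\frac{mD}{n^3}\,\ln\Big(e+\frac{mD}{n^3}\Big)\ln\frac1\delta\Big).$$

For example, with $D=O(1)$, a biclique of $n^2$ edges can be detected among $n^3$ others using $O(1+\ln\frac1\delta)$ dimensions. Random backgrounds are covered too. For integer $D\ge1$, Chernoff and union bounds show that an Erdős–Rényi change with $m$ expected edges is $(2mD,D)$-dispersed, except with probability $e^{-m/3}+2m(m/N)^D/(D+1)!$.

#### 5.1.3 Optimality

Could other queries, or a better decision rule, use fewer dimensions? We allow all linear competitors.

**Definition 3 (Optimal dimension).** *Let $a=b=n$. Then $K^*=K^*(n,V,D,\delta)$ is the least $K$ with the following property. For every $N\ge n$ there are a random linear map $\Phi:\mathbb R^{N\times N}\to\mathbb R^K$ and a rule, reading $\Phi A$ and the random seed, that errs with probability at most $\delta$ on each dispersed change and on each anomalous change.*

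**Theorem 5.4 (Optimality among linear sketches).**

1. *If (2) holds and $e^{-n/L}\le\delta\le1/16$, then, with absolute constants,*
$$K^*=\Theta\Big(1+\frac L\lambda\ln\frac1\delta\Big).$$
2. *Along any sequence of parameters with $\lambda\to0$, $\delta\to0$, $DL=o(n)$ and $L\ln\frac1\delta=o(n)$,*
$$K^*=(2+o(1))\,\frac1\lambda\ln\frac1\lambda\ln\frac1\delta .$$

*Alg. 1 attains both bounds for suitable $p,\tau,T$. The lower bounds hold even if the block is always an added $n\times n$ biclique.*

The hard backgrounds in Thm. 5.4 have real, signed weights. For unweighted graphs one real number could encode the whole input, so we count bits instead. A randomized summary is *mergeable* if the seed and the summaries of $A$ and $A'$ determine the summary of $A+A'$.

**Theorem 5.5 (Unweighted graphs).** *Let $D<n$ divide $n$, let $n^2$ divide $m$, and let $\delta\le1/16$. Suppose that for every $N$ some mergeable $S$-bit summary distinguishes, with error at most $\delta$, between two kinds of unweighted changes with exactly $m$ new edges:*

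- *those of maximum degree at most $D$;*
- *those consisting of an $n\times n$ biclique and a node-disjoint graph of maximum degree at most $D$.*

*Then $S\ge\frac{mD}{n^3}\log_2\frac1{8\delta}$.*

### 5.2 Running time and memory analysis

Alg. 1 spends $O(K)$ time per update. For $m$ unit updates it can store the integers $y_1,\dots,y_K$ and $w$, which takes $O(K\log m)$ bits apart from the hash functions. Where both results apply, Cor. 5.3 is therefore within a factor $O(L\log m)$ of Thm. 5.5, which also does not charge for randomness.

## 6 CONCLUSION AND FUTURE WORK

For low-degree backgrounds, and in the ranges of Thm. 5.4, the ratio $\lambda=n^3/V$ and the error rate determine the dimension needed to detect a biclique. SpotLight with $q=1$ is an optimal linear sketch for this task.

Several questions remain. The leading constant is open for strong signals, as is the logarithmic gap for unweighted graphs. Our lower bounds let $N$ grow, so smaller sketches may exist for a fixed small $N$. Our detector reads degrees, so backgrounds that contain hubs of degree comparable to $n$ need another method. Finally, we have not optimized the constants of Thm. 5.2 or tested the detector on data.

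## REFERENCES

[1] A. Andoni, A. McGregor, K. Onak, and R. Panigrahy. 2008. Better bounds for frequency moments in random-order streams. arXiv preprint.

[2] A. Andoni, H. L. Nguyễn, Y. Polyanskiy, and Y. Wu. 2013. Tight lower bound for linear sketches of moments. In *ICALP*. arXiv:1306.6295.

[3] B. Bahmani, R. Kumar, and S. Vassilvitskii. 2012. Densest subgraph in streaming and MapReduce. *PVLDB* 5.

[4] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. 2004. An information statistics approach to data stream and communication complexity. *JCSS* 68.

[5] S. Bhatia, B. Hooi, M. Yoon, K. Shin, and C. Faloutsos. 2020. MIDAS: Microcluster-based detector of anomalies in edge streams. In *AAAI*. arXiv:1911.04464.

[6] S. Bhatia, M. Wadhwa, K. Kawaguchi, N. Shah, P. S. Yu, and B. Hooi. 2023. Sketch-based anomaly detection in streaming graphs. In *KDD*. arXiv:2106.04486.

[7] M. Charikar, K. Chen, and M. Farach-Colton. 2002. Finding frequent items in data streams. In *ICALP*.

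[8] D. Donoho and J. Jin. 2004. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.

[9] D. Eswaran, C. Faloutsos, S. Guha, and N. Mishra. 2018. SpotLight: Detecting anomalies in streaming graphs. In *KDD*.

[10] S. Ganguly and D. P. Woodruff. 2018. High probability frequency moment sketches. In *ICALP*. arXiv:1805.10885.

[11] S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan. 2026. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

[12] H. Gebelein. 1941. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *ZAMM* 21.

[13] L. Gross. 1975. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.

[14] P. Indyk and D. P. Woodruff. 2005. Optimal approximations of the frequency moments of data streams. In *STOC*.

[15] S. Lovett and J. Zhang. 2023. Streaming lower bounds and asymmetric set-disjointness. arXiv:2301.05658.

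[16] C. Rashtchian, D. P. Woodruff, P. Ye, and H. Zhu. 2021. Average-case communication complexity of statistical problems. In *COLT*. arXiv:2107.01335.

## APPENDIX (PROOFS FROM SEC. 5.1)

### A. Upper bounds

**Proof of Thm. 5.1.** For $\mathcal G_{BC}$, each $y_k$ is $n$ times a $\mathrm{Bin}(n,p)$ variable. Hence $|y_k-n/2|\ge n/2$ always.

For $\mathcal G_{ER}$, put $\nu=n^2/N$. The row sums are independent binomials of mean $\nu$, so

$$\ln\mathbb Ee^{\theta y_k}\le Np\big(e^{\nu(e^\theta-1)}-1\big).$$

Take $\theta=t/(1+\nu)$ with $t<1$, and apply $e^x-1\le x/(1-x)$, valid for $x<1$, twice. Since $Np\nu=n/2$, we get

$$\ln\mathbb Ee^{\theta y_k}\le\frac n{1+\nu}\cdot\frac t{2(1-t)}.$$

Markov's inequality with $t=1/5$ and $t=-1/2$ gives

$$\Pr[y_k\ge3n/4]\le e^{-n/(40(1+\nu))},\qquad\Pr[y_k\le n/4]\le e^{-n/(24(1+\nu))}.$$

As $n/(1+\nu)\ge\frac12\min\{n,N/n\}$, part 1 follows.

By Markov's inequality, with probability at least $1-2\delta_0$, at least half the dimensions of $\mathcal G_{ER}$ satisfy $|y_k-n/2|<n/4$. Each contributes at least $n^2/16$ to the squared distance. This proves part 2.

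For part 3, we have $\bar d(\mathcal G,\mathcal G_{BC})/K=3n^2/4-n/4\ge11n^2/16$. For the random change $A$, let $U=\bar d(\mathcal G,\mathcal G_{ER})/K=\mathbb E[y_1^2\mid A]$, and take $t=1/5$. The map $u\mapsto\cosh(\theta\sqrt u)$ is convex and $y_1\ge0$, so $\frac12e^{\theta\sqrt U}\le\mathbb E[e^{\theta y_1}\mid A]$. Therefore

$$\Pr[U\ge9n^2/16]\le2e^{-3\theta n/4}\,\mathbb Ee^{\theta y_1}\le\delta_0.$$

Outside this event the gap is at least $Kn^2/8$.

Finally, let $p=q=1/n$ and $\zeta=n^2/N^2\le1/4$. For $\mathcal G_{BC}$ we have $\Pr[y=0]\ge(1-1/n)^{nK}\ge4^{-K}$. The queries cover at most $K/\zeta$ pairs in expectation. For $\mathcal G_{ER}$, Jensen's inequality thus gives $\Pr[y=0]\ge(1-\zeta)^{K/\zeta}\ge4^{-K}$. On seeing $y=0$, a test is wrong with probability at least $1/2$ for one of the two inputs. ∎

The other upper bounds use the classical Chernoff bound for a likelihood ratio test.

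**Lemma A.1.** *For $0<\rho_0<\rho_1<1$ and $\theta\in(0,1)$, put*

$$J=\ln\frac{\rho_1(1-\rho_0)}{\rho_0(1-\rho_1)},\qquad T=\frac KJ\ln\frac{1-\rho_0}{1-\rho_1},\qquad\psi_\theta=\rho_0^\theta\rho_1^{1-\theta}+(1-\rho_0)^\theta(1-\rho_1)^{1-\theta}.$$

*Let $X\sim\mathrm{Bin}(K,\rho)$. If $\rho\le\rho_0$, then $\Pr[X\ge T-\epsilon]\le e^{J\epsilon}\psi_\theta^K$. If $\rho\ge\rho_1$, then $\Pr[X\le T+\epsilon]\le e^{J\epsilon}\psi_\theta^K$.*

**Proof.** By monotonicity, take $\rho=\rho_0$ or $\rho=\rho_1$. The log-likelihood ratio is $J(X-T)$, so $\mathbb E_{\rho_0}e^{(1-\theta)J(X-T)}=\mathbb E_{\rho_1}e^{-\theta J(X-T)}=\psi_\theta^K$. Apply Markov's inequality. ∎

For a fixed change the dimensions are independent and identically distributed, so the score is binomial. For dispersed $B$, the residual $z_k(B)$ is a sum of independent centered terms, each bounded by $D$, with total variance at most $pV$. Bernstein's inequality gives

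$$\Pr[|z_k(B)|\ge\tau]\le2\exp\Big(-\frac{\tau^2}{2pV+D\tau}\Big).\tag{4}$$

**Proof of Thm. 5.2.** *Strong signals.* Here $2pV+D\tau\le5b^2/(16\lambda)$, so (4) is at most $\rho_0:=2e^{-\lambda/80}$.

A block has $b/8\le p\,w(H)\le b/2$. If query $k$ misses all its nonzero rows, then $z_k(H)\le-b/8$. Otherwise $z_k(H)\ge b/2$. So $|z_k(H)|\ge2\tau$ always, and $B\pm H$ lights dimension $k$ with probability at least $\rho_1:=1-\rho_0$.

As $\lambda>400$, we have $\psi_{1/2}\le2\sqrt{\rho_0}\le e^{-\lambda/320}$ and $J\le\lambda/40$. By Lem. A.1, both failure probabilities are at most $\exp(\lambda\epsilon/40-K\lambda/320)$.

*Weak signals.* Here $ap\le1/2$ and $2pV+D\tau\le9b^2/(4000L)$, so (4) is at most $2e^{-27L}$. Since $\lambda/L\ge e^{-2L}$ and $L\ge1$, this is at most $\rho_0:=ap/8$.

Let $A$ have $a$ rows with $|r_s(A)|\ge b/2=2\tau$. Every anomalous change does, since $D\le b/2$. Condition on the sampling of all other rows, and let $z^0$ be the residual obtained when none of these $a$ rows is sampled.

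- If $|z^0|\ge\tau$, the dimension is lit with probability at least $(1-p)^a\ge1/2$.
- If $|z^0|<\tau$, it is lit whenever exactly one of these rows is sampled. This has probability $ap(1-p)^{a-1}\ge ap/2$.

We may thus take $\rho_1:=ap/2=4\rho_0$. Then $J\le2$, and by the AM–GM inequality

$$\psi_{1/2}\le1-\tfrac12(\sqrt{\rho_1}-\sqrt{\rho_0})^2=1-ap/16.$$

Both failure probabilities are at most $\exp(2\epsilon-K\lambda/(16000L))$. In both cases $C=32000$ suffices. ∎

**Proof of the upper bounds in Thm. 5.4.** The map $A\mapsto(z_k(A))_{k\le K}$ is linear, so the upper bound in part 1 is Thm. 5.2 with $\epsilon=0$. For part 2, fix $\gamma\in(0,1/10]$ and set

$$p=\frac{(1-3\gamma)^2\lambda}{2nL},\qquad\tau=(1-2\gamma)n.$$

Since $DL=o(n)$ and $\lambda\sim e^{-L}$, the right side of (4) is

$$\rho_0:=2\exp\Big(-\frac{(1-2\gamma)^2L}{(1-3\gamma)^2+o(1)}\Big)=o(np).$$

Fix $n$ nonzero rows of $H$. If one of them is sampled, then $z_k(H)\ge n-4n^2p\ge(1-\gamma)n$ eventually. Given that a particular row is sampled, $z_k(B)$ has second moment at most $D^2+pV=o(n^2)$. By Markov's inequality and a union bound over these rows, $B\pm H$ lights the dimension with probability at least

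$$\rho_1:=1-(1-p)^n-np\,\frac{D^2+pV}{\gamma^2n^2}=(1-o(1))\,np.$$

Consequently

$$\psi_\gamma\le\rho_1(\rho_0/\rho_1)^\gamma+(1-\rho_1)^{1-\gamma}\le1-(1-\gamma-o(1))\,np.$$

By Lem. A.1, $K=\frac{2+o(1)}{(1-\gamma)(1-3\gamma)^2}\cdot\frac{L\ell}\lambda$ dimensions suffice. Let $\gamma\to0$. ∎

### B. Lower bounds

Write $|\cdot|$ for the Euclidean norm and $Q$ for the standard Gaussian law on $\mathbb R^K$. We use three standard facts.

- **Log-Sobolev inequality [13].** If $Y$ has smooth positive density $f$ relative to $Q$, then $\mathrm{KL}(Y\|Q)\le\frac12\mathbb E|\nabla\ln f(Y)|^2$.
- **Gebelein's inequality [12].** If $X,X'$ are jointly Gaussian scalars with correlation $\varrho$, then $|\mathrm{Cov}(g(X),g'(X'))|\le|\varrho|\sqrt{\mathrm{Var}\,g(X)\,\mathrm{Var}\,g'(X')}$ for all square-integrable $g,g'$.
- **Data processing.** For laws $R,P$ and an event $E$,
$$\mathrm{KL}(R\|P)\ge R(E)\ln\frac1{P(E)}-\ln2.\tag{5}$$

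The main lemma says that a sum of independent short vectors with small covariance is nearly invisible in Gaussian noise. The exponent $\Lambda/2$ is the source of the constant 2 in Thm. 5.4.

**Lemma B.1.** *Let $v_1,\dots,v_M$ be independent, finitely supported, mean-zero random vectors in $\mathbb R^K$. Suppose $|v_i|^2\le\Lambda$ and $\mathbb Ev_iv_i^\top\preceq(\beta/M)I$, where $\beta\le1$. Let $Z\sim Q$ be independent of them, and let $Y=Z+\sum_iv_i$. Then for every $u>0$,*

$$\mathrm{KL}(Y\|Q)\le\beta K\Big(2e^{-u^2/(2\Lambda)}+3\beta\,e^{\Lambda/2+u+\beta K/(2M)}\Big).$$

**Proof.** Put $\bar\beta=\beta/M$ and $\eta=e^{-u^2/(2\Lambda)}$. Let $\chi_i$ indicate the event that $|v_i|\ge1$ and $\langle v_i,Z\rangle>u$. The Gaussian tail bound gives

$$\mathbb E[\chi_i\mid v_i]\le\eta\min\{1,|v_i|^2\},\qquad\text{so}\qquad\mathbb E\chi_i\le\eta\bar\beta K.$$

For any $[0,1]$-valued function $g$, Cauchy–Schwarz in each direction gives

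$$|\mathbb E[v_i\,g(v_i)]|^2\le\bar\beta\,\mathbb Eg(v_i).\tag{6}$$

Let $\phi_v(y)=e^{\langle v,y\rangle-|v|^2/2}$ and $\mu=\sum_iv_i$. The density of $Y$ relative to $Q$ is $f=\mathbb E\phi_\mu$, and $\nabla\ln f(Y)=\mathbb E[\mu\mid Y]$. Split $\mu$ according to the $\chi_i$. The log-Sobolev inequality yields

$$\mathrm{KL}(Y\|Q)\le\mathbb E\Big|\sum_i\chi_iv_i\Big|^2+\mathbb E\Big|\sum_i\mathbb E[(1-\chi_i)v_i\mid Y]\Big|^2.\tag{7}$$

*First term.* Given $Z$, the vectors $\chi_iv_i$ are independent. Separate the conditional variance from the conditional mean, and apply (6) given $Z$. The term is at most

$$\sum_i\mathbb E[\chi_i|v_i|^2]+M\sum_i\bar\beta\,\mathbb E\chi_i\le\eta\beta K+\eta\beta^2K\le2\eta\beta K.$$

*Second term.* Fix $i$, and write $v=v_i$ and $\chi=\chi_i$. The vector $Y$ is obtained from $v+Z$ by adding a vector independent of $(v,Z)$. Conditioning on $v+Z$ instead of $Y$ can therefore only increase the $L^2$ norm of the conditional expectation of $(1-\chi)v$.

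Define $g_v=\phi_v$ if $|v|<1$, and $g_v(y)=\phi_v(y)\mathbf 1[\langle v,y\rangle\le|v|^2+u]$ otherwise. By Bayes' rule,

$$\mathbb E\big|\mathbb E[(1-\chi)v\mid v+Z]\big|^2=\int\frac{|\mathbb E_v[v\,g_v]|^2}{\mathbb E_v\phi_v}\,dQ\le e^{\bar\beta K/2}\int|\mathbb E_v[v\,g_v]|^2\,dQ.\tag{8}$$

The last step uses Jensen's inequality and $\mathbb Ev=0$ in the denominator.

Put $\Gamma=2e^{\Lambda/2+u}$. We claim that $\mathrm{Var}_Q\,g_v\le\Gamma|v|^2$. For $|v|<1$, the variance is $e^{|v|^2}-1\le2|v|^2$. For $|v|\ge1$, we have $g_v\le e^{\Lambda/2+u}$ and $\int g_v\,dQ\le1$, which proves the claim.

Since $g_v(y)$ depends only on $\langle v,y\rangle$, Gebelein's inequality gives $|\mathrm{Cov}_Q(g_v,g_{v'})|\le\Gamma|\langle v,v'\rangle|$. Also $\int g_v\,dQ=1-\mathbb E[\chi\mid v]$. With $v'$ an independent copy of $v$, we obtain

$$\int|\mathbb E_v[v\,g_v]|^2dQ=|\mathbb E[\chi v]|^2+\mathbb E\big[\langle v,v'\rangle\,\mathrm{Cov}_Q(g_v,g_{v'})\big]\le(1+\Gamma)\bar\beta^2K.$$

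Here we used (6) and $\mathbb E\langle v,v'\rangle^2=\operatorname{tr}[(\mathbb Evv^\top)^2]\le\bar\beta^2K$.

Insert this in (8), and sum over $i$ using the triangle inequality in $L^2$. The second term of (7) is at most $3\beta^2Ke^{\Lambda/2+u+\bar\beta K/2}$. ∎

**Proof of the lower bounds in Thm. 5.4.** Let $K=K^*$. Clearly $K\ge1$. Fix $\gamma\in(0,1/10]$ and put $\lambda'=\lambda/(1-\gamma)$.

*Step 1: hard inputs.* Let $W$ be an $N\times N$ standard Gaussian matrix, let $\sigma^2=(1-\gamma)V/N^2$, and let $\bar e=(1/N,\dots,1/N)^\top$. Draw sources $s_1,\dots,s_n$ and destinations $d_1,\dots,d_n$ independently and uniformly. With $e_s$ the standard basis vectors, set

$$A_0=\sigma W,\qquad A_1=\big(\sigma W-n^2\bar e\bar e^\top\big)+\Big(\sum_ie_{s_i}\Big)\Big(\sum_ie_{d_i}\Big)^{\!\top}.$$

Let $N\to\infty$ with the other parameters fixed. For both $\sigma W$ and $\sigma W-n^2\bar e\bar e^\top$, the three sums of squares in Def. 1 tend to $(1-\gamma)V$ in probability, and the three maxima tend to $0$. The sampled nodes are distinct with probability tending to $1$. So we can fix $N$, with $N^2\ge K$, such that the rule raises an alarm on $A_0$ with probability at most $2\delta$ and stays silent on $A_1$ with probability at most $2\delta$.

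*Step 2: what the sketch sees.* Fix the seed. After changing basis and adding rows if needed, $\Phi$ has $K$ orthonormal rows. Let $Y=\Phi A/\sigma$. Define

$$f_s=e_s-\bar e,\qquad F=\sum_if_{s_i},\qquad F'=\sum_if_{d_i},\qquad\alpha_s=\frac n\sigma\Phi(f_s\bar e^\top),\qquad\alpha'_d=\frac n\sigma\Phi(\bar ef_d^\top).$$

Under $A_0$ we have $Y=Z\sim Q$. Under $A_1$ we have $Y=Z+\mu$, where

$$\mu=\sum_i\alpha_{s_i}+\sum_i\alpha'_{d_i}+\frac1\sigma\Phi(FF'^\top).$$

For uniform $s$ and $d$, the matrices $f_s\bar e^\top$, $\bar ef_d^\top$ and $FF'^\top/n$ have mean zero. Their second-moment operators are $N^{-2}$ times the projections onto three mutually orthogonal subspaces. The terms of $\mu$ are uncorrelated. Since $n^3/(\sigma N)^2=\lambda'$, it follows that

$$\mathbb E\alpha_s\alpha_s^\top+\mathbb E\alpha'_d\alpha_d'^\top\preceq\frac{\lambda'}nI,\qquad\mathbb E|\mu|^2\le\lambda'K.\tag{9}$$

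*Step 3: an intermediate law.* Let $P$ be the joint law of the sampled nodes and $Y$ under $A_1$. Let $R$ be any other such joint law, possibly depending on the seed, and let $R_Y$ be its $Y$-marginal. Include the seed in each law, and apply (5) to silence under $P$ and to an alarm under $Q$. The $R$-probabilities of these two events sum to $1$, so

$$\mathbb E_{\rm seed}\big[\mathrm{KL}(R\|P)+\mathrm{KL}(R_Y\|Q)\big]\ge\ln\frac1{8\delta}.\tag{10}$$

First let $R$ have uniform nodes and an independent $Y\sim Q$. The bracket equals $\mathbb E|\mu|^2/2$, so (9) gives

$$K\ge\frac2{\lambda'}\ln\frac1{8\delta}.\tag{11}$$

*Step 4: avoiding heavy nodes.* From now on assume $L\ge L_0(\gamma)$, a sufficiently large constant, so that $\lambda'=O(e^{-L})$ is small. Recall that $\ell\ge1$ and $L\ell\le n$. Put

$$\Lambda_0=2(1-4\gamma)L,\qquad x=\frac{\lambda'K}{\Lambda_0}.$$

We will show that

$$\ln\frac1{8\delta}\le x\Big(1+2\gamma+\frac{24L\ell}n\Big).\tag{12}$$

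This is trivial if $x>\ell$, so assume $x\le\ell$.

Call a source *heavy* if $|\alpha_s|^2>\Lambda_0$, and a destination heavy if $|\alpha'_d|^2>\Lambda_0$. Let $h$ and $h'$ be the fractions of heavy sources and destinations. Taking the trace in (9) gives $n(h+h')\le x$, so $h+h'\le1/L\le1/2$.

Under $R$, draw the $2n$ nodes independently and uniformly from those that are not heavy, and set

$$Y=Z+\sum_i(\alpha_{s_i}-\bar\alpha)+\sum_i(\alpha'_{d_i}-\bar\alpha'),$$

where $\bar\alpha=\mathbb E_R\alpha_{s_1}$ and $\bar\alpha'=\mathbb E_R\alpha'_{d_1}$. For $\bar f=\mathbb E_Rf_{s_1}$ we have

$$|\bar f|^2=\frac h{(1-h)N}\le\frac{2h}N,\qquad\text{hence}\qquad|\bar\alpha|^2\le\frac{2\lambda'h}n.\tag{13}$$

The same bounds hold for destinations, with $h'$ in place of $h$.

*Step 5: $R_Y$ is close to $Q$.* By (9), each of the $2n$ centered vectors has covariance at most $(2\lambda'/n)I$. By (13), its squared length is at most $(\sqrt{\Lambda_0}+\sqrt{\lambda'})^2\le\Lambda:=2(1-3\gamma)L$.

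Apply Lem. B.1 with $M=2n$, $\beta=4\lambda'$ and $u=\gamma L$. Here $\beta K\le8xL$ and $\beta K/(2M)\le2L\ell/n\le2$. Thus

$$\mathrm{KL}(R_Y\|Q)\le8xL\Big(2e^{-\gamma^2L/4}+O(e^{-2\gamma L})\Big)\le\gamma x.$$

*Step 6: the divergence of $R$ from $P$.* By the chain rule,

$$\mathrm{KL}(R\|P)=n\ln\frac1{1-h}+n\ln\frac1{1-h'}+\frac12\mathbb E_R\Big|n\bar\alpha+n\bar\alpha'+\frac1\sigma\Phi(FF'^\top)\Big|^2.$$

The two logarithmic terms total at most $x/(1-1/L)$. By (13), $|n\bar\alpha+n\bar\alpha'|^2\le4\lambda'x$.

For the remaining part, $\mathrm{Cov}_R(e_{s_1})\preceq(2/N)I$. Together with (13), this gives

$$\mathbb E_RFF^\top\preceq\frac{2n}NI+n^2\bar f\bar f^\top\preceq\frac{2n}N(I+x\Pi)$$

for a rank-one orthogonal projection $\Pi$. The same holds for $F'$ with a projection $\Pi'$. As $F$ and $F'$ are independent,

$$\begin{aligned}\frac1{\sigma^2}\mathbb E_R|\Phi(FF'^\top)|^2&\le\frac{4\lambda'}n\operatorname{tr}\Big(\Phi\big[(I+x\Pi)\otimes(I+x\Pi')\big]\Phi^\top\Big)\\&\le\frac{4\lambda'}n\big(K(1+2x)+x^2\big)\le x\Big(\frac{24L\ell}n+4\lambda'\Big).\end{aligned}$$

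The second inequality uses that $\Phi$ has $K$ orthonormal rows and that $\Pi\otimes\Pi'$ has rank one. The third uses $\lambda'K\le2xL$, $1+2x\le3\ell$ and $x\le n$. Altogether,

$$\mathrm{KL}(R\|P)\le x\Big(\frac1{1-1/L}+8\lambda'+\frac{24L\ell}n\Big)\le x\Big(1+\gamma+\frac{24L\ell}n\Big).$$

*Step 7: conclusion.* Steps 5 and 6 hold for every seed, so (10) gives (12). Equivalently,

$$K\ge\frac{2(1-\gamma)(1-4\gamma)}{1+2\gamma+24L\ell/n}\cdot\frac L\lambda\ln\frac1{8\delta}.\tag{14}$$

For part 1, take $\gamma=1/10$ and note that $\ln\frac1{8\delta}\ge\ell/4$. Use (14) when $L\ge L_0(1/10)$, and (11) otherwise. For part 2, we have $L\to\infty$, $L\ell/n\to0$ and $\ln\frac1{8\delta}\sim\ell$. Pass to the limit in (14), and then let $\gamma\to0$. ∎

**Proof of Thm. 5.5.** Put $t=n/D$ and $g=m/n^2$. Split $K_{n,n}$ into $t$ edge-disjoint $D$-regular layers. Let $N$ be a multiple of $n$, and divide the nodes into $N/n$ node-disjoint $n\times n$ regions.

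For $j\le t$ and $i\le g$, draw independent uniform regions $X_{ji}$. Let $A^{(j)}$ be the sum over $i$ of a copy of layer $j$ placed in region $X_{ji}$, and let $M_j$ be its summary. The input is $\sum_jA^{(j)}$, which has $tgnD=m$ edges. By mergeability, the decision is a function of the seed and $M_1,\dots,M_t$.

Draw one more independent uniform region $X^*$. Let $P_0$ be the joint law of the seed, $X^*$ and the $M_j$. Let $P_1$ be their law when, independently for each $j$, one uniformly chosen $X_{ji}$ is replaced by $X^*$. This puts a complete biclique in region $X^*$.

For large $N$, unforced coincidences between regions have probability at most $\delta$. Without them the input is of the first kind under $P_0$ and of the second kind under $P_1$. Applying (5) to the alarm event gives

$$\mathrm{KL}(P_1\|P_0)\ge(1-2\delta)\ln\frac1{2\delta}-\ln2\ge\ln\frac1{8\delta}.$$

Now fix the seed. Given $X^*=x$, the $M_j$ are independent under both laws. Under $P_1$, the law of $M_j$ is the average over $i$ of its original law conditioned on $X_{ji}=x$. By convexity of KL, the divergence is at most

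$$\sum_j\frac1g\sum_iI(X_{ji};M_j)\le\frac1g\sum_jI(X_{j1},\dots,X_{jg};M_j)\le\frac tg\,S\ln2.$$

The mutual informations refer to the original experiment, in which the $X_{ji}$ are independent. Averaging over the seed and using $t/g=n^3/(mD)$ completes the proof. ∎
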